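# A SIMPLER PROOF OF SELECTION CONSISTENCY FOR CENSORED QUANTILE REGRESSION, UNDER CORRECTED ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Zhou and Li (2013) select variables in censored quantile regression by combining the adaptive lasso with weights from a local Kaplan–Meier estimator on estimated indices. Their main theorem says that the true model is selected with probability tending to one. We give a self-contained proof in which convexity and three standard concentration inequalities replace asymptotic linear representations and stochastic equicontinuity. It covers the same estimator, any fixed number of indices, and the whole stated range of penalties and bandwidth exponents. Besides mild nondegeneracy conditions, we make two assumptions that the original argument needs but does not list. One is regularity of the data distribution in the index, including the design density. The other is a margin condition at the quantile, required only when the adaptive-weight exponent exceeds two. Counterexamples show that the theorem is false if either assumption is deleted.

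*Key words and phrases:* Adaptive lasso, bounded differences, conditional Kaplan–Meier, convexity, quantile regression, redistribution of mass.

## 1. Introduction

Quantile regression allows the predictors of short survival to differ from those of long survival, so it is natural to select variables at each quantile separately. Under random censoring, the redistribution of mass of Efron (1967) turns estimation into a weighted convex problem (Portnoy, 2003; Wang and Wang, 2009). Wang, Zhou and Li (2013), hereafter WZL, estimated the weights by applying the estimator of Beran (1981) to a few estimated indices, and added the adaptive lasso penalty of Zou (2006). Their main result, Theorem 2, is the selection consistency of this procedure.

The difficulty is that the weights converge at a nonparametric rate and come from the same data as the loss. WZL first linearize the unpenalized problem. To do so, they extend the almost sure representation of González-Manteiga and Cadarso-Suárez (1994), adapt an equicontinuity lemma of Wang and Wang (2009), and follow Pakes and Pollard (1989) and Chen, Linton and Van Keilegom (2003). An argument of Jurečková (1977) then localizes the penalized estimator. Related estimators have been studied with similar machinery (Leng and Tong, 2013; De Backer, El Ghouch and Van Keilegom, 2017). We know of no more elementary proof.

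We simplify the argument in three ways, under the corrected assumptions of Section 2.3. First, if the adaptive weights have exponent $r$, it suffices that the score at the true coefficient be $o_p(n^{-r/(2r+2)})$. This rate is slower than root-$n$, so logarithmic losses are harmless and a union bound handles the estimated indices. Second, the uncensored observations have weight one and supply all the curvature that is needed. Third, once a floor is placed under the local risk sets, one observation can change the score by only $O(1/n)$. The score therefore concentrates, and only its mean has to be computed.

The convexity argument follows Pollard (1991) and Knight (1998), and Zou (2006) already noted that an initial estimator may converge more slowly than root-$n$. Our final step sharpens the comparison (6.10) of WZL. Liu, Lafferty and Wasserman (2012) and Singh and Póczos (2014) treated kernel plug-in functionals by concentration and a bias bound, the latter also with clipped denominators. The cell-counting device comes from the consistency theory of kernel regression (Devroye and Wagner, 1980).

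## 2. Selection Consistency for Censored Quantile Regression

### 2.1. Model setup

Let $(T_i,C_i,x_i)$, $i=1,\dots,n$, be independent copies of $(T,C,x)$. The vector $x\in\mathbb R^p$ has first element one, and $T$ and $C$ are independent given $x$, with conditional distribution functions $F_0$ and $G$. We observe $x_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$.

For a fixed $\tau\in(0,1)$, a vector $\beta_0$ and a $p\times q$ matrix $\gamma_0$, put $\xi=x^T\beta_0$ and $z=\gamma_0^Tx$. The model is
$$F_0(\xi|x)=\tau,\qquad F_0(t|x)=F_0(t|z)\ \text{ for all }t. \tag{2.1}$$
The goal is to recover $\mathcal A=\{j:\beta_{0j}\ne0\}$.

### 2.2. The penalized estimator

Let $K_q(u)=\prod_{l=1}^qK(u_l)$ be a product kernel and $h=h_n$ a bandwidth. For a $p\times q$ matrix $\gamma$, define
$$K_{ij}=K_q\{\gamma^T(x_i-x_j)/h\},\qquad R_i(s)=\sum_jK_{ij}I(Y_j\ge s),\qquad \eta_{ij}=\delta_jI(Y_j\le Y_i).$$
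Given an estimator $\hat\gamma$ of $\gamma_0$, Beran's estimator of $F_0(Y_i|x_i)$ is
$$\hat\pi_i=1-\prod_{j:\,\eta_{ij}=1}\{1-K_{ij}/R_i(Y_j)\},\qquad\text{evaluated at }\gamma=\hat\gamma .$$

Set $\hat w_i=1$ if $\delta_i=1$. If $\delta_i=0$, set $\hat w_i=(\tau-\hat\pi_i)/(1-\hat\pi_i)$ when $\hat\pi_i\le\tau$, and $\hat w_i=0$ otherwise. If $\hat\pi_i$ is undefined, any value in $[0,1]$ may be used for that censored case. Thus $\delta_i\le\hat w_i\le1$ always, and the loss
$$L(\beta)=n^{-1}\sum_i\{\hat w_i\rho_\tau(Y_i-x_i^T\beta)+(1-\hat w_i)\rho_\tau(Y^{+\infty}-x_i^T\beta)\}$$
is convex. Here $\rho_\tau(u)=u\{\tau-I(u<0)\}$, and $Y^{+\infty}$ exceeds every $\xi_i$ by at least a fixed positive amount.

The initial estimator $\tilde\beta$ is any minimizer of $L$. The penalized estimator $\hat\beta$ is any minimizer of
$$L(\beta)+n^{-1}\lambda_n\sum_j|\tilde\beta_j|^{-r}|\beta_j|, \tag{2.2}$$
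where $r>0$ and $\tilde\beta_j=0$ forces $\beta_j=0$. The score at the true coefficient is
$$M_n=n^{-1}\sum_ix_i\{\tau-\hat w_iI(Y_i\le\xi_i)\}.$$

### 2.3. Asymptotic properties

We work under the following assumptions, in which $M$ is a constant.

**A1** The vector $x$ is bounded, its non-intercept part has a density, and $z$ has a bounded density $f$.

**A2** $F_0(t|x)$ and $G(t|x)$ have uniformly bounded derivatives in $t$. That of $F_0$ is denoted by $f_0$.

**A3** $E\{xx^Tf_0(\xi|x)\}$ is positive definite, and $1-G(\xi|x)$ is bounded away from zero.

**A4** $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.

**A5** $K$ is Lipschitz with compact support, $K(0)>0$, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<\nu$, where $\nu\ge2$.

**A6** $h\asymp n^{-\alpha}$ with $1/(2\nu)<\alpha<1/(3q)$.

**A7** The functions $F_0(t|z)$, $G(t|z)=P(C\le t|z)$ and $H(t|z)=P(Y\le t,\delta=1|z)$ have versions on $\mathbb R^q$ whose $z$-derivatives up to order $\nu$ are bounded uniformly in $t$. In addition, one of the following holds.

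- (a) $q=1$, $\nu=2$, $K\ge0$, and $f$ has bounded variation.
- (b) $f$ has bounded derivatives up to order $\nu$ on $\mathbb R^q$, and $f(z+v)\le M\{f(z)+\|v\|^\nu\}$ for all $z$ and $v$.

**A8** $P\{\tau-u\le F_0(C|x)\le\tau\mid z\}\le Mu$ for all $u>0$.

**Remark 1.** A1–A6 correspond to the six assumptions of WZL. We have made three nondegeneracy conditions explicit: the bandwidth has exact order $n^{-\alpha}$, the positivity in A3 is uniform, and $K(0)>0$, as it is for both kernels they use. We drop their linear representation of $\hat\gamma$. We also allow signed kernels, because their requirement $K\ge0$ would force $\nu=2$ and hence $q=1$.

A7 and A8 support two steps that WZL take without listing sufficient hypotheses. Their Lemma 1 asserts a smoothing bias of order $h^\nu$, which needs regularity in the index, including regularity of $f$. A7 supplies this in place of their smoothness conditions in $x$, and it does not require $f$ to be bounded below. Case (a) includes every bounded unimodal density, and case (b) includes $f(z)\propto(1-\|z\|^2)_+^{\nu+1}$. Their bound (6.7) is a second-order expansion of a weight that has a corner at $\pi=\tau$, and A8 limits the mass near that corner. By A2, it holds whenever $f_0(t|x)$ is bounded away from zero for $t$ within a fixed distance of $\xi$.

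We first bound the score.

**Theorem 1.** *Under (2.1) and A1–A7, $M_n=O_p\{(nh^q)^{-1/2}\}$. If A8 also holds, then $M_n=O_p(n^{-1/2}\log^2n)$.*

Selection consistency then follows by convexity.

**Theorem 2.** *Assume (2.1) and A1–A7, and assume A8 if $r>2$. If $n^{-1/2}\lambda_n\to0$ and $n^{r/2-1}\lambda_n\to\infty$, then*
$$P\big(\{j:\hat\beta_j\ne0\}=\mathcal A\big)\to1 .$$

**Remark 2.** The estimator, the conclusion, and the ranges of $r$, $\lambda_n$ and $\alpha$ are those of Theorem 2 of WZL. Their implementation takes $r=2$, for which A8 is not needed.

## 3. Two Counterexamples

Each example below satisfies all the assumptions printed in WZL, yet selection is inconsistent. Their theorem therefore cannot be proved without additional hypotheses. The examples are verified at the end of the Appendix and are not used in the proofs of the theorems.

In both examples $\tau=1/2$, $\beta_0=0$, $q=1$, $\hat\gamma=\gamma_0$ and $\lambda_n=n^{1-r/2}\log n$. The censoring time is standard normal and independent of $(T,x)$. The kernel is smooth, even, positive on $(-1,1)$ and zero elsewhere.

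**Example 1** (only the bounded variation in A7 fails). Take $r=2$ and $h=n^{-0.26}$. Put $n(k)=2^{k!}$, $h_k=n(k)^{-0.26}$ and $\omega_k=n(k)^{-0.04}$. Let block $k$ consist of $\lceil\omega_k/h_k\rceil$ intervals of length $h_k$, each flanked by two empty gaps of length $h_k$. For $k_0$ large, all blocks with $k\ge k_0$ fit in $[1,2]$. Let $z$ be uniform on their union.

Given $z$, let $y$ be uniform on $(0,1)$ if $z$ lies in the left half of its interval, and uniform on $(-1,0)$ otherwise. Let $x=(1,z,y)^T$ and $T|x\sim N(0,z^2)$. Then $P(\hat\beta=0)\to0$ along $n=n(k)$.

**Example 2** (only A8 fails). Take $r=9$, $h=n^{-0.3}$ and $x=(1,z)^T$, with $z$ uniform on $[0,1]\cup[2,3]$. With $\Phi$ the standard normal distribution function, let $F_0(t|z)=\Phi(t^5)$ on $[0,1]$ and $F_0(t|z)=\Phi(t)$ on $[2,3]$, interpolated smoothly in between. Then $P(\hat\beta=0)\to0$.

## 4. Discussion

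The proof of Theorem 2 uses only two facts about the weights: the inequalities $\delta_i\le\hat w_i\le1$ and the rate $M_n=o_p(n^{-r/(2r+2)})$. It therefore applies to any other estimate of the redistributed masses with these properties. The asymptotic normality of $\tilde\beta$, which WZL derive on the way to their main theorem, is neither used nor proved here.

The examples show that A7 and A8 cannot be deleted, but not that they are the weakest possible conditions. In particular, for $q\ge2$ we do not cover index densities that jump at the boundary of their support. A higher-order kernel loses its order at such a boundary, so the bias bound in the original proof is not available there either.

## APPENDIX

We use four standard facts. For the first three, see Boucheron, Lugosi and Massart (2013). In them, $Z$ is a function of $n$ independent variables.

- *Bernstein.* If $Z$ is a sum of independent terms, each within $b$ of its mean, then $P(|Z-EZ|>t)\le2\exp\{-t^2/(2\operatorname{var}Z+2bt/3)\}$.
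- *Efron–Stein.* If $Z_j$ does not depend on the $j$th variable, then $\operatorname{var}Z\le\sum_jE(Z-Z_j)^2$.
- *McDiarmid.* If changing any one variable changes $Z$ by at most $b$, then $P(|Z-EZ|>t)\le2\exp\{-2t^2/(nb^2)\}$.
- *Convexity lemma* (Pollard, 1991). If random convex functions on $\mathbb R^p$ converge pointwise in probability to a finite nonrandom function, they converge uniformly on compact sets in probability.

Throughout, $n$ is large, $\epsilon_n=n^{-1/2}\log n$, and $\gamma$ is a nonrandom point of $\mathcal G_n=\{\gamma:\|\gamma-\gamma_0\|\le\epsilon_n\}$ unless stated otherwise. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\gamma$, the time argument or the data. We write $E_i$ and $E_{ij}$ for expectation given observation $i$, and given observations $i$ and $j$. By A6,
$$h^\nu=o(n^{-1/2}),\qquad n^{-1/3}=o(h^q),\qquad \epsilon_n=o(h).$$

After rescaling, $K$ is supported in $[-1,1]$. Then $K_{ij}=0$ unless $\|z_i-z_j\|_\infty\le2h$, in which case we call $i$ and $j$ *neighbors*. Partition $\mathbb R^q$ into cubic *cells* of side $\kappa h$. Since $K(0)>0$, we can fix $\kappa>0$ so small that $K_{ij}\ge\kappa$ whenever $z_i$ and $z_j$ share a cell. Only $O(h^{-q})$ cells have positive probability.

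Let $n_i$ be the number of observations in the cell of $z_i$, and let $N_i$ be $n$ times the probability of that cell. Put
$$m_i=\sum_j|K_{ij}|\ge\kappa n_i,\qquad \mu_i=E_im_i\ge\kappa N_i .$$
Then
$$\sum_i|K_{il}|/m_i\lesssim1\ \text{ for every }l,\qquad E_i(1/n_i)\le1/N_i,\qquad E(1/N_i)\lesssim(nh^q)^{-1}. \tag{A.1}$$
The first bound holds because the neighbors of $l$ occupy $O(1)$ cells, each contributing $O(1)$. The second holds because $n_i-1$ is conditionally binomial. In the third, each cell contributes $1/n$.

Define
$$J_i=I(\delta_i=0,\ Y_i\le\xi_i,\ N_i\ge n^{1/2}h^q).$$
By (A.1) and Markov's inequality, the last restriction fails with probability $O(n^{-1/2})$. When $J_i=1$ we have $\mu_i\gtrsim N_i\gtrsim n^{1/6}$.

The first lemma concerns expectations only. Put $\bar R_i(s)=E_iR_i(s)$ and
$$\Lambda_i=-\log\{1-F_0(Y_i|z_i)\},\qquad \bar\Lambda_i=E_i\sum_jK_{ij}\eta_{ij}/\bar R_i(Y_j).$$

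**Lemma 1.** *Under (2.1) and A1–A7, there are a constant $c\in(0,1)$ and a function $b_i\ge1/N_i$ of $z_i$, with $Eb_i\lesssim\epsilon_n$, such that when $J_i=1$:*

*(i) $\bar R_i(s)\ge8c\mu_i$ for all $s\le Y_i$;*

*(ii) $|\bar\Lambda_i-\Lambda_i|\lesssim b_i$.*

**Proof.** (i) We first show that $\xi$ is an affine function of $z$. By A1 and A3, the set $\{x:f_0(\xi|x)>0\}$ has positive Lebesgue measure in the non-intercept coordinates. On this set $\xi$ is the only root of $F_0(\cdot|z)=\tau$. Let $v\ne0$ satisfy $v_1=0$ and $\gamma_0^Tv=0$. By Fubini's theorem, the set contains two points on a line parallel to $v$. They share $z$, hence $\xi$, so $v^T\beta_0=0$, as required.

Thus $\xi_j-\xi_i=O(h)$ for neighbors. For $s\le\xi_i$, A2 and A3 give
$$P(Y\ge s|x=x_j)\ge(1-\tau)\{1-G(\xi_j|x_j)\}-O(h)\gtrsim1 .$$
This proves (i) in case (a), where $K\ge0$.

In case (b), the inequalities $n^{1/2}h^q\le N_i\lesssim nh^q\{f(z_i)+h^\nu\}$ force $h^\nu=o\{f(z_i)\}$. Hence $f\lesssim f(z_i)$ within distance $2h$ of $z_i$, and $\mu_i\lesssim nh^qf(z_i)$. Replacing $\gamma$ by $\gamma_0$ changes $K_{ij}$ by $O(\epsilon_n/h)=o(1)$, and only for neighbors. Taylor's theorem and A5 then give, for $j\ne i$,
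$$E_i\{K_{ij}I(Y_j\ge s)\}=h^qf(z_i)\{P(Y\ge s|z=z_i)+o(1)\}\gtrsim h^qf(z_i).$$
Summing over $j$ proves (i).

(ii) Write $S_j=1-F_0(\cdot|z_j)$ and $\Lambda=-\log S_i$. For $s\le Y_i$, let
$$\Delta_j(s)=\int_{-\infty}^s\{1-G(\cdot|x_j)\}(-dS_j-S_j\,d\Lambda)=-\int_{-\infty}^s\{1-G(\cdot|x_j)\}S_i\,d(S_j/S_i),$$
and let $U(s)=\sum_{j\ne i}E_i\{K_{ij}\Delta_j(s)\}$. By the conditional independence of $T$ and $C$,
$$\bar\Lambda_i-\Lambda_i=\int_{-\infty}^{Y_i}\frac{dU-K_{ii}\,d\Lambda}{\bar R_i}. \tag{A.2}$$
The total variation of $\bar R_i$ is at most $\mu_i$. By (i), the supremum and total variation of $1/\bar R_i$ on $(-\infty,Y_i]$ are therefore $O(1/\mu_i)$. Integration by parts gives
$$|\bar\Lambda_i-\Lambda_i|\lesssim(1+\sup|U|)/N_i .$$

On $(-\infty,Y_i]$ we have $S_i\ge1-\tau$, so $S_j/S_i-1=O(h)$ for neighbors. Since $\{1-G(\cdot|x_j)\}S_i$ is monotone and bounded, another integration by parts gives $\Delta_j=O(h)$. Replacing $\gamma$ by $\gamma_0$ thus changes $U$ by $O\{nh^q\cdot(\epsilon_n/h)\cdot h\}=O(nh^q\epsilon_n)$. At $\gamma_0$,
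$$U(s)=(n-1)h^q\int K_q(u)\,(f\Delta)(z_i-hu)\,du,$$
where
$$\Delta(z)=H(s|z)-\int_{-\infty}^s\{1-F_0(\cdot|z)\}\{1-G(\cdot|z)\}\,d\Lambda .$$
The function $\Delta$ vanishes at $z_i$ and has bounded derivatives up to order $\nu$.

In case (b), Taylor's theorem gives $U=O(nh^{q+\nu})$ at $\gamma_0$, and we set $V_i=0$. In case (a), the same bound holds once $f(z_i-hu)$ is replaced by $f(z_i)$. The replacement costs $O(nh^2V_i)$, where $V_i$ is the variation of $f$ within distance $2h$ of the cell of $z_i$.

Hence (ii) holds with $b_i=n(h^q\epsilon_n+h^2V_i)/N_i$. The expectation $Eb_i$ is the sum of $h^q\epsilon_n+h^2V_i$ over the cells of positive probability. In case (a) the variations have a bounded sum and $h^2=o(\epsilon_n)$. So $Eb_i\lesssim\epsilon_n$ in both cases. ∎

Now place a floor under the risk sets in the local Nelson–Aalen estimator:
$$R_i^*=\max(R_i,cm_i),\qquad \Lambda_i^*=\sum_jK_{ij}\eta_{ij}/R_i^*(Y_j).$$
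Clearly $|\Lambda_i^*|\le1/c$. Suppose the vector $(K_{ij})_j$ is changed by $e$ in $\ell_1$ norm, to a vector of norm $m_i'>0$. Then $R_i^*$ changes by at most $e$, so for every sample $\Lambda_i^*$ changes by at most
$$\frac{e}{cm_i}+\frac{m_i'\,e}{c^2m_im_i'}\le\frac{2e}{c^2m_i}. \tag{A.3}$$

**Lemma 2.** *Under (2.1) and A1–A7, when $J_i=1$ we have $\operatorname{var}_i\Lambda_i^*\lesssim1/N_i$ and $|E_i\Lambda_i^*-\bar\Lambda_i|\lesssim1/N_i$.*

**Proof.** For $j\ne i$, setting $K_{ij}$ to zero removes the dependence of $\Lambda_i^*$ on observation $j$. The Efron–Stein inequality, (A.3) and (A.1) give
$$\operatorname{var}_i\Lambda_i^*\lesssim E_i\sum_jK_{ij}^2/m_i^2\lesssim E_i(1/m_i)\lesssim1/N_i .$$

For the mean, condition on observations $i$ and $j$ with $\eta_{ij}=1$. Write $R$, $R^*$ and $\bar R$ for the values of $R_i$, $R_i^*$ and $\bar R_i$ at $Y_j$. Both $R$ and $m_i$ are sums of independent bounded terms. Their means are $\bar R+O(1)$ and $\mu_i+O(1)$, and their variances are $O(\mu_i)$. By Lemma 1(i) and Bernstein's inequality,
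$$R_i(Y_j)\ge4c\mu_i\quad\text{and}\quad m_i\le2\mu_i, \tag{A.4}$$
except with conditional probability at most $\exp(-n^{1/7})$.

Under (A.4) we have $R^*=R\gtrsim\mu_i$. The exceptional event is negligible, because $1\lesssim R^*\lesssim n$ and $|R|\lesssim n$ always. Taking expectations in the identity
$$\frac1{R^*}=\frac1{\bar R}-\frac{R^*-\bar R}{\bar R^2}+\frac{(R^*-\bar R)^2}{\bar R^2R^*}$$
therefore yields $E_{ij}(1/R^*)=1/\bar R+O(\mu_i^{-2})$. Multiplying by $K_{ij}\eta_{ij}$, summing over $j$ and applying $E_i$ gives $E_i\Lambda_i^*=\bar\Lambda_i+O(1/\mu_i)$. ∎

### Proof of Theorem 1

Let $\phi(t)=\{1-(1-\tau)e^t\}_+$. This function is 1-Lipschitz, and a censored case with $\hat\pi_i<1$ has weight $\hat w_i=\phi\{-\log(1-\hat\pi_i)\}$. Define
$$D(\gamma)=n^{-1}\sum_ix_iJ_i\{\phi(\Lambda_i^*)-\phi(\Lambda_i)\},\qquad \bar D(\gamma)=ED(\gamma).$$
Take an $n^{-2}$-net of $\mathcal G_n$ that contains $\gamma_0$ and has $O(n^{2pq})$ points. Let $\gamma^*$ be a net point nearest to $\hat\gamma$.

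*Step 1: reduction to $D$.* By A4 and a union bound, with probability tending to one, $\hat\gamma\in\mathcal G_n$ and (A.4) holds at every net point for every pair with $J_i\eta_{ij}=1$. Moving from $\gamma^*$ to $\hat\gamma$ changes $(K_{ij})_j$ by $O\{1/(nh)\}=o(1)$ in $\ell_1$ norm. At $\hat\gamma$, these pairs therefore satisfy $R_i(Y_j)\ge3c\mu_i(\gamma^*)\ge cm_i$, so the floor is inactive. From $-\log(1-u)=u+O(u^2)$ and (A.3), we obtain for $J_i=1$
$$-\log(1-\hat\pi_i)=\Lambda_i^*(\gamma^*)+O(1/N_i+1/n_i).$$
By (A.1), these errors average to $O_p\{(nh^q)^{-1}\}=o_p(n^{-1/2})$. Observations with $N_i<n^{1/2}h^q$ form a fraction $O_p(n^{-1/2})$ of the sample. Hence
$$M_n=M_n^0-D(\gamma^*)+O_p(n^{-1/2}),$$
where $M_n^0$ is the score whose weights $w_{0i}$ use $\pi_i=F_0(C_i|x_i)$ in place of $\hat\pi_i$.

Given $(x_i,C_i)$, the mean of $w_{0i}I(Y_i\le\xi_i)$ is $F_0(\xi_i|x_i)=\tau$ if $C_i>\xi_i$. Otherwise it is $\pi_i+(1-\pi_i)(\tau-\pi_i)/(1-\pi_i)=\tau$. So $M_n^0$ is an average of independent, bounded, centered vectors, and $M_n^0=O_p(n^{-1/2})$.

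*Step 2: concentration.* Fix $\gamma$ and $l$. Delete the $l$th summand of $nD(\gamma)$ and set $K_{il}=0$ in the other summands. The result does not depend on observation $l$. By (A.3) and (A.1), it differs from $nD(\gamma)$ by
$$O\Big(1+\sum_i|K_{il}|/m_i\Big)=O(1).$$
Changing one observation therefore changes $D(\gamma)$ by $O(1/n)$. McDiarmid's inequality gives $P\{\|D(\gamma)-\bar D(\gamma)\|>\epsilon_n\}\le2p\exp(-c'\log^2n)$ for some $c'>0$. A union bound over the net, together with Step 1, gives
$$M_n=-\bar D(\gamma^*)+O_p(\epsilon_n). \tag{A.5}$$

*Step 3: the mean.* Put $d_i=\Lambda_i^*-\Lambda_i$. When $J_i=1$, $d_i$ is bounded, and the two lemmas give
$$|E_id_i|\lesssim b_i,\qquad E_id_i^2\lesssim b_i,\qquad E_i|d_i|\lesssim b_i+N_i^{-1/2}.$$
Since $\phi$ is Lipschitz, the last bound and (A.1) give $\|\bar D(\gamma)\|\lesssim\epsilon_n+(nh^q)^{-1/2}$ uniformly on $\mathcal G_n$. As $\epsilon_n=o\{(nh^q)^{-1/2}\}$, the first assertion follows.

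For the second, let $g_i=-\log(1-\tau)-\Lambda_i$ be the distance to the corner of $\phi$. When $J_i=1$, we have $g_i\ge\tau-\pi_i\ge0$ and $\phi(\Lambda_i^*)=(1-e^{d_i-g_i})_+$. Thus
$$\phi(\Lambda_i^*)-\phi(\Lambda_i)=-e^{-g_i}d_i+(d_i-g_i)_++O(d_i^2). \tag{A.6}$$
The first and last terms have conditional mean $O(b_i)$. The middle term is at most $\epsilon_n+d_i^2/\max(g_i,\epsilon_n)$. By A8,
$$E\{J_i/\max(g_i,\epsilon_n)\mid z_i\}\le\int_0^{1/\epsilon_n}\min(1,M/t)\,dt\lesssim\log n .$$
Since $b_i$ depends only on $z_i$, we get $\|\bar D(\gamma)\|\lesssim\epsilon_n+(Eb_i)\log n\lesssim\epsilon_n\log n$ uniformly on $\mathcal G_n$. Now apply (A.5). ∎

### Proof of Theorem 2

Let $a_n=n^{-r/(2r+2)}$. For every $r$ we have $n^{-1/2}\log^2n=o(a_n)$, and for $r\le2$ we have $a_n\ge n^{-1/3}\gg(nh^q)^{-1/2}$. So Theorem 1 gives $M_n=o_p(a_n)$.

For small $v$, integrating the derivative of $\rho_\tau$ gives Knight's identity
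$$L(\beta_0+v)-L(\beta_0)=-M_n^Tv+n^{-1}\sum_i\hat w_iB_i(v), \tag{A.7}$$
where
$$B_i(v)=\int_0^{x_i^Tv}\{I(Y_i\le\xi_i+s)-I(Y_i\le\xi_i)\}\,ds .$$
Each $B_i$ is convex, and $0\le B_i(v)\le|x_i^Tv|\,I(|Y_i-\xi_i|\le|x_i^Tv|)$.

*Localization.* Consider the convex function $W_n(u)=(na_n^2)^{-1}\sum_i\delta_iB_i(a_nu)$, which involves no estimated weights. By A2, its variance at each $u$ is $O\{1/(na_n)\}\to0$. By dominated convergence, its mean tends to $u^T\Gamma u/2$, where
$$\Gamma=E[xx^Tf_0(\xi|x)\{1-G(\xi|x)\}]$$
is positive definite by A3. The convexity lemma makes the convergence uniform on the unit sphere.

Since $\hat w_i\ge\delta_i$ and $M_n=o_p(a_n)$, there is a $c_1>0$ such that, with probability tending to one,
$$\inf_{\|v\|=a_n}\{L(\beta_0+v)-L(\beta_0)\}\ge c_1a_n^2 .$$
By convexity, $\tilde\beta$ then lies in the ball $\mathcal B_n=\{\beta:\|\beta-\beta_0\|\le a_n\}$.

On $\mathcal B_n$, the penalty in (2.2) falls below its value at $\beta_0$ by at most
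$$n^{-1}\lambda_na_n\sum_{j\in\mathcal A}|\tilde\beta_j|^{-r}=o_p(n^{-1/2}a_n)=o_p(a_n^2).$$
The same argument therefore places $\hat\beta$ in $\mathcal B_n$. In particular, with probability tending to one, $\hat\beta_j\ne0$ for all $j\in\mathcal A$.

*Sparsity.* By (A.7), A2 and Markov's inequality, $L$ is Lipschitz on $\mathcal B_n$ with constant
$$\|M_n\|+n^{-1}\sum_i\|x_i\|\,I(|Y_i-\xi_i|\le a_n\|x_i\|)=O_p(a_n).$$
Let $j\notin\mathcal A$, so that $|\tilde\beta_j|\le a_n$. Setting $\hat\beta_j$ to zero keeps the vector in $\mathcal B_n$ and raises $L$ by at most $O_p(a_n)|\hat\beta_j|$. It lowers the penalty by at least
$$n^{-1}\lambda_na_n^{-r}|\hat\beta_j|=(n^{r/2-1}\lambda_n)\,a_n|\hat\beta_j| .$$
Since $n^{r/2-1}\lambda_n\to\infty$, minimality forces $\hat\beta_j=0$ for all $j\notin\mathcal A$, with probability tending to one. ∎

### Verification of the examples

It suffices to show that $P(\|M_n\|\ge n^{-\sigma})\to1$ for some $\sigma\in(0,r/(2r+2))$, along the sequence considered. To see this, put $s=n^{-\sigma}/\log n$ and $v=sM_n/\|M_n\|$. The last term of (A.7) is $O_p(s^2)$. By convexity, with probability tending to one,
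$$M_n^T\tilde\beta\ge L(0)-L(\tilde\beta)\ge L(0)-L(v)\ge s\|M_n\|/2 .$$
Some $j$ then has $M_{nj}\tilde\beta_j\ge s\|M_n\|/(2p)$, and hence $|\tilde\beta_j|\ge s/(2p)$. Thus $|M_{nj}||\tilde\beta_j|^r\gtrsim s^{r+1}\gg\lambda_n/n$. Almost surely $L$ has gradient $-M_n$ at zero, so zero does not minimize (2.2).

In both examples $\gamma^*=\gamma_0$. By (A.5), it remains to bound $\|\bar D(\gamma_0)\|$ from below.

*Example 1.* Bounded variation was used only in Lemma 1(ii), so Lemma 2, (A.2), (A.5) and (A.6) remain valid. Put
$$\theta_i=\mu_i^{-1}\sum_jE_i\{K_{ij}(z_j-z_i)\}=O(h),\qquad \ell(t)=-\partial_z\log\Phi(-t/z)\big|_{z=z_i}.$$
The function $\ell$ is positive and of uniformly bounded variation on $(-\infty,0)$. For neighbors, $S_j/S_i=1-(z_j-z_i)\ell+O(h^2)$. Consequently
$$U(s)=\mu_i\theta_i\int_{-\infty}^s(1-G)S_i\,d\ell+O(\mu_ih^2),\qquad \bar R_i=\mu_i\{(1-G)S_i+O(h+1/\mu_i)\}.$$
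When $J_i=1$, (A.2) and Lemma 2 give $E_id_i=\theta_i\ell(Y_i)+O(h^2+1/N_i)$ and $E_id_i^2\lesssim h^2+1/N_i$. Since A8 holds, the calculation in Step 3 shows that the last coordinate of $\bar D(\gamma_0)$ is
$$-E\{y_i\theta_ia(z_i)\}+O(\epsilon_n\log n),\qquad a(z_i)=\tfrac12\int_{-\infty}^0\ell\,d\Phi\asymp1 .$$

Let $n=n(k)$. On blocks up to $k$, the kernel reaches only the interval containing $z_i$, so $y_i\theta_i\ge0$ by symmetry. On the outer quarters of the intervals of block $k$, $|\theta_i|\gtrsim h$. Later blocks have probability $o(\omega_k)$. Thus $\|\bar D(\gamma_0)\|\gtrsim\omega_kh_k=n^{-0.3}$, and $\sigma=0.31<1/3$ works.

*Example 2.* Here A1–A7 hold. By (A.6), the first coordinate of $\bar D(\gamma_0)$ is $E\{J_i(d_i-g_i)_+\}+O(\epsilon_n)$.

Take $J_i=1$, $z_i\in[1/4,3/4]$ and $Y_i\ge-1$. Then $N_i\asymp\mu_i\asymp nh$, and all neighbors have the same cumulative hazard $\Lambda$. Given observation $i$ and all covariates,
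$$Z=\Lambda_i^*-\int_{-\infty}^{Y_i}\frac{R_i-K_{ii}}{R_i^*}\,d\Lambda$$
is the terminal value of a mean-zero counting-process martingale. Its quadratic variation is
$$[Z]=\sum_jK_{ij}^2\eta_{ij}/R_i^*(Y_j)^2\lesssim1/m_i .$$
Since $R_i^*\le m_i$, the law of large numbers gives $E_iZ^2=E_i[Z]\gtrsim(nh)^{-1}$. Burkholder's inequality $E_iZ^4\lesssim E_i[Z]^2$ gives $E_iZ^4\lesssim E_in_i^{-2}\lesssim(nh)^{-2}$. By Hölder's inequality,
$$2E_iZ_+=E_i|Z|\ge(E_iZ^2)^{3/2}(E_iZ^4)^{-1/2}\gtrsim(nh)^{-1/2}.$$

Because $K\ge0$, we have $R_i\ge R_i(Y_i)$ on $(-\infty,Y_i]$. Bernstein's inequality, applied to $R_i(Y_i)$ as in (A.4), gives $E_i|d_i-Z|\lesssim(nh)^{-1}$. So $E_i(d_i-g_i)_+\gtrsim(nh)^{-1/2}$ whenever $g_i$ is below a small multiple of $(nh)^{-1/2}$. Since $g_i\asymp|Y_i|^5$, such observations have probability of order $(nh)^{-1/10}$. Thus $\|\bar D(\gamma_0)\|\gtrsim(nh)^{-0.6}=n^{-0.42}$, and $\sigma=0.43<9/20$ works. ∎
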